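# THE MAXIMUM PRINCIPLE FOR A LIMITED NUMBER OF SWITCHINGS

Claude

*Autonomous unpublished manuscript*

The nondegenerate optimization problem with a convex terminal set is examined when the competing controls are piecewise constant, with at most $N$ steps of arbitrary lengths. The right members of the system are assumed to be bounded and to have bounded, Lipschitzian first derivatives in the coordinates and time. It is proved that a control which is optimal in this class satisfies the maximum condition with a mean error $O(N^{-3/2})$ and the boundary condition with an error $O(N^{-3})$. The terminal constraint is kept exact, and neither convexity of the control set nor normality is required. The constants do not depend on the initial point or the terminal set, and the exponent $3/2$ cannot be raised in such a uniform estimate. A measurable control which no $N$-step control improves upon has a mean error $O(1/N)$, so that for these systems Rozonoér's theorem is the limiting case $N\to\infty$.

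## 1. The Problem with a Limited Number of Steps

We consider the system
$$\dot x=f(x,u,t),\qquad x(0)=x^0\in\mathbb R^n,\qquad u\in U,\qquad 0\le t\le T,\tag{1}$$
where $U$ is an arbitrary subset of a Euclidean space. The functional $S=\langle c,x(T)\rangle$ is to be minimized under the condition $x(T)\in G$, where $G$ is convex.

Rozonoér [1, Theorem 3] derives the maximum principle for this problem by inserting short pulses into the optimal control. Every pulse adds switchings. If their number is limited and the control has used all of them, as is typical near a sliding regime, these variations are not admissible, and the maximum condition can fail. We determine by how much it can fail.

The following condition is assumed throughout.

**(A)** The function $f$ is continuous, and is differentiable in $(x,t)$. Both $f$ and its derivative in $(x,t)$ are bounded in norm by $L$, and for each $u$ this derivative is Lipschitzian in $(x,t)$ with constant $L$.

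Let $\mathcal U_N$ be the class of controls which are constant on each of at most $N$ intervals, called *steps*, that partition $[0,T]$. The partition is not prescribed. Let $\mathcal U_\infty$ be the class of all measurable controls.

Suppose that the trajectory $x(t)$ of a control $u(t)$ ends at $x^1\in G$. Put
$$G^-=\{y\in G:\langle c,y\rangle\le\langle c,x^1\rangle\},\qquad G^<=\{y\in G:\langle c,y\rangle<\langle c,x^1\rangle\}.$$
As in [1], we exclude the degenerate case in which $x^1$ minimizes $\langle c,\cdot\rangle$ on the whole of $G$. Thus *nondegeneracy* means here that $G^<$ is not empty.

Fix $r>0$. We call $u(t)$ *$N$-optimal* if no control of $\mathcal U_N$ has a trajectory which stays within distance $r$ of $x(t)$ and ends in $G^<$. The control $u(t)$ itself need not lie in $\mathcal U_N$. Since only nearby trajectories are compared, $f$ may be cut off for large $|x|$. Condition (A) is therefore no restriction if $U$ is compact and $f$ has continuous derivatives in $(x,t)$ up to the second order.

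### a. The Maximum Principle with an Error Estimate

Let $H(x,p,u,t)=\langle p,f(x,u,t)\rangle$. To a solution of the adjoint system
$$\dot p=-f_x(x(t),u(t),t)^{\mathsf T}p\tag{2}$$
we assign the *defect*
$$\Delta(t)=\sup_{v\in U}H(x(t),p(t),v,t)-H(x(t),p(t),u(t),t)\ge0.\tag{3}$$
The maximum condition is the equation $\Delta=0$. For $1\le N\le M\le\infty$, with $N$ finite, put
$$\rho=\Big(\sum_{j=N}^{M}j^{-3}\Big)^{1/2}.\tag{4}$$
Then $\rho=N^{-3/2}$ for $M=N$, and $N^{-3/2}\le\rho\le2/N$ in all cases.

**Theorem 1.** *Let (A) hold, let $G$ be convex, and let $u\in\mathcal U_M$ be $N$-optimal in a nondegenerate problem. Then (2) has a solution with $|p(T)|=1$ such that*
$$\int_{t'}^{t''}\Delta(t)\,dt\le C\rho\,(t''-t'+\rho)\qquad(0\le t'<t''\le T),\tag{5}$$
$$\langle p(T),y-x^1\rangle\ge-C\rho^2\qquad(y\in G^-).\tag{6}$$
*The constant $C$ depends only on $n,L,T,r$.*

The principal case is $M=N$: a best control with $N$ steps has a mean defect $O(N^{-3/2})$. Such a control exists whenever $U$ is compact, $G$ is closed and some control of $\mathcal U_N$ reaches $G$, even if the unrestricted problem has no solution.

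A control which is optimal in the sense of [1] is $N$-optimal for every $N$. Taking $M=\infty$ and a convergent subsequence of the vectors $p(T)$, we obtain $\Delta=0$ almost everywhere, together with the exact boundary condition. For systems satisfying (A), this is Theorem 3 of [1]. We require more smoothness in $t$ than [1] does; subsection e shows that some such requirement is needed for (5).

The exact principle for terminal sets without interior points is classical [2], and it has been extended to very irregular systems [3, 4]. These results place no limit on the number of switchings. For step controls and convex $U$, the known necessary conditions are an averaged condition on $\partial H/\partial u$ [5] and, when the switching times are free, the continuity of $H$ [6]. Convergence of the adjoint vectors under refinement of the partition is proved in [7], without a rate, under convexity, uniqueness and normality assumptions.

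The closest result in form is the approximate maximum principle of Mordukhovich [8] and of Mordukhovich and Shvartsman [9]. It concerns difference schemes on a fixed grid, relaxes the equality constraints, and asserts that the defect tends to zero.

For a free right end, Ekeland's principle [10] converts an error $\varepsilon$ in the functional into a defect of order $\sqrt\varepsilon$. With first-order rounding estimates [11] this gives $N^{-1/2}$. That method cannot reach the order $N^{-3/2}$, because the best $N$-step value of $S$ may exceed the infimum by a quantity of order $N^{-2}$ (Appendix, 3°).

### b. The Conditions at the Right End

Since $G^<$ is not empty, the Kuhn–Tucker theorem applies to the minimization of the left member of (6) over $G^-$. It gives
$$p(T)=-\lambda c-b,\qquad\lambda\ge0,\qquad\langle b,y-x^1\rangle\le C\rho^2\quad(y\in G).\tag{7}$$
This corresponds to conditions (7) of [1]. If $G$ is a linear manifold, then $b$ is exactly orthogonal to it, and the boundary condition contains no error. For $G=\mathbb R^n$ we get $p(T)=-c/|c|$.

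### c. Estimates at Individual Moments of Time

Let $M=N$. Within each step the function $\Delta$ is Lipschitzian, with a constant depending only on $n,L,T$. On a step of length $\ell$, apply (5) to a subinterval of length $\min(\ell,\rho)$ containing $t$. This gives
$$\Delta(t)\le C\,(N^{-3/2}+N^{-3}/\ell).\tag{8}$$
The steps shorter than $N^{-3/2}$ have total length at most $N^{-1/2}$. On all the others, $\Delta(t)=O(N^{-3/2})$.

For $G=\mathbb R^n$ there are no exceptional steps. In this case the derivative of $S$ with respect to a switching time is $|c|$ times the jump of $H$ at that time, and optimality makes it vanish. Hence $\Delta$ is Lipschitzian on all of $[0,T]$, and (5) gives $\Delta(t)\le CN^{-3/2}$ for every $t$.

### d. Removal of a Step

To insert pulses, we must first free some steps. The next theorem shows that this can be done merely by changing the lengths of the existing ones.

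**Theorem 2.** *Let (A) hold. Consider a control with $N\ge2$ steps on a subinterval of $[0,T]$, and any initial point. The lengths of the steps can be changed, keeping their values, their order and their total length, so that at least one step disappears and the end of the trajectory moves by at most $CN^{-3}$. The constant $C$ depends only on $n,L,T$.*

Carathéodory's theorem, applied to a few neighboring steps, removes one of them with an error $O(N^{-2})$, which is caused by the commutators of the vector fields. The additional power of $N$ is gained by compensating this error in other parts of the time interval.

Approximation of attainable sets by step controls with higher than first order accuracy has been studied under structural assumptions in [12, 13]. Stoll [14] bounded the number of segments needed for shortest paths in two-step nilpotent groups with finitely many generators. Theorem 2 estimates the effect of a single step, uniformly over all control sets. Its proof uses the quadratic form in the step lengths, and the associated chain of Lagrangian subspaces, introduced by Agrachev and Gamkrelidze [15].

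### e. Exactness of the Estimates

In the next theorem, $p$ denotes any solution of (2) with $|p(T)|=1$ which satisfies (6) with some constant.

**Theorem 3.** *There are two infinitely differentiable autonomous systems satisfying (A), with finite sets $U$, fixed vectors $c$ and $T=1$, which have the following properties.*

1) *For the first system, with a free right end, and for any $2\le N\le M\le\infty$, there are an initial point and an $N$-optimal control $u\in\mathcal U_M$ such that $\int_0^1\Delta\,dt\ge\rho/36$ for every $p$. For this system the displacement in Theorem 2 cannot in general be less than $1/(6N^3)$.*

2) *For the second system and any $N\ge3$, there are a linear manifold $G$, giving a nondegenerate problem, and an $N$-optimal control $u\in\mathcal U_N$ such that $\operatorname{ess\,sup}\Delta\ge1/\sqrt6$ for every $p$.*

Thus (4) is the correct order of the mean defect for all $N$ and $M$, in the sense of estimates uniform in the initial point. Part 2 shows that the term $\rho^2$ in (5) cannot be omitted when the right end is constrained.

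Lipschitz continuity of $f$ in $t$ would not suffice for Theorem 1. Take $\dot x=N^{-1}u\sin2\pi Nt$, with $u=\pm1$, $S=x(1)$ and a free right end. Each step changes $x$ by at most $1/(\pi N^2)$. Every control of $\mathcal U_N$ therefore has
$$\int_0^1\Delta\,dt=\frac2{\pi N}+x(1)-x(0)\ge\frac1{\pi N}.$$

## APPENDIX

In 1°, the constants denoted by $C$ or implied by $O(\cdot)$ depend only on $n,L,T,r$. In 2°, which does not use 1°, they are also independent of $r$.

### 1°. Proof of Theorem 1

If $N$ is below a fixed bound, then $p(T)=-c/|c|$ satisfies (6), and it satisfies (5) with a sufficiently large $C$. We may therefore assume that $N$ is large.

Let $\dot Y=-Yf_x(x(t),u(t),t)$, with $Y(T)$ the unit matrix. The solutions of (2) are $p(t)=Y(t)^{\mathsf T}p(T)$. Divide $[0,T]$ into equal intervals of length $\tau\in[\rho/2,\rho]$, which we call *windows*. For a window $I$ and $v\in U$ put
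$$\eta(I,v)=\int_IY(t)\,[f(x(t),v,t)-f(x(t),u(t),t)]\,dt.$$
Let $\Pi$ be the convex hull of these vectors and the origin. The set $K=G^<-x^1$ is convex, and its closure contains $G^--x^1$, and in particular the origin. We shall prove the following assertion.

(∗) *For a suitable constant $C_0$, the convex set $\Pi-K$ does not contain the ball $|b|\le C_0\rho^2$.*

Granting this, separate a point of the ball from $\Pi-K$. We obtain a unit vector $p(T)$ such that
$$\langle p(T),\pi-y\rangle\le C_0\rho^2\qquad(\pi\in\Pi,\ y\in\overline K).$$
The choice $\pi=0$ gives (6). The choice $y=0$, $\pi=\eta(I,v)$ gives
$$\int_I[H(x,p,v,t)-H(x,p,u(t),t)]\,dt\le C_0\rho^2.$$
The functions $H(x(t),p(t),v,t)$ are Lipschitzian in $t$, uniformly in $v$. The supremum over $v$ can thus be taken under the integral sign at a cost $O(\tau^2)$, and $\int_I\Delta\,dt\le C\rho^2$. An interval $[t',t'']$ is covered by at most $(t''-t')/\tau+2$ windows, which proves (5).

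It remains to prove (∗). Suppose that the ball is contained in $\Pi-K$.

*Choice of the pulses.* Inscribe in the ball a regular simplex with vertices
$$b_j=\pi_j-y_j,\qquad\pi_j\in\Pi,\quad y_j\in K\qquad(j=0,\dots,n).$$
This simplex contains the ball $|b|\le C_0\rho^2/n$. By Carathéodory's theorem, the points $\pi_j$ can be expressed through at most $\kappa=(n+1)^2$ vectors $\eta(I_l,v_l)$ in all. For barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_n)$ we then have
$$\sum_j\lambda_j\pi_j=\sum_l\alpha_l(\lambda)\,\eta(I_l,v_l),\qquad\alpha_l\ge0,\quad\sum_l\alpha_l\le1,\tag{9}$$
where the $\alpha_l$ are linear in $\lambda$.

Choose a partition $0=t_0<\dots<t_k=T$ into intervals $J_i=[t_{i-1},t_i]$ of length at most $r/(4L)$, such that each $I_l$ is one of the $J_i$. This is possible with $k\le k_0=2\kappa+1+\lceil4LT/r\rceil$. Let $\Phi_i^w$ be the transition map over $J_i$ under a control $w$. By (A), its derivative is bounded and Lipschitzian, uniformly in $w$.

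*Freeing of steps.* We construct step controls $w$ on the intervals $J_i$, with at most $N-\kappa$ steps in total, such that
$$|\Phi_i^w(y)-\Phi_i^u(y)|\le C\big(\rho^2+|y-x(t_{i-1})|^2\big).\tag{10}$$

On $J_i$ consider $n+1$ copies of (1) driven by a common control. Start them at the *test points* $x(t_{i-1})$ and $x(t_{i-1})+\rho e_s$, where $e_1,\dots,e_n$ are the coordinate vectors. This composite system satisfies (A) with a constant depending only on $n$ and $L$.

If $M<\infty$, begin with the restrictions of $u$ to the $J_i$, which have at most $M+k_0$ steps in total. If $M=\infty$, begin with step controls which reproduce the images of the test points under $u$ to within $\rho^2$. They exist by Gronwall's inequality, since $u$ is an almost everywhere limit of step controls with values in $U$.

As long as the total number $j$ of steps exceeds $N-\kappa$, some $J_i$ carries at least $j/k_0$ of them. Remove one step there by applying Theorem 2 to the composite system. The images of the test points move by $O(j^{-3})$. Their total displacement is at most
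$$C\sum_{j=N-\kappa+1}^{M+k_0}j^{-3}=O(\rho^2).$$
Thus $\Phi_i^w-\Phi_i^u$ is $O(\rho^2)$ at the test points. Its derivative is Lipschitzian, so by Taylor's formula this derivative is $O(\rho)$ at $x(t_{i-1})$. A second application of Taylor's formula gives (10).

*Insertion of the pulses.* We form convex combinations by compressing time, as in the Appendix of [1]. In a chosen window $I$, let $\sum'$ denote summation over those $l$ for which $I_l=I$. Multiply the lengths of all steps of $w$ in $I$ by $1-\sum'\alpha_l$. Fill the rest of $I$ with the values $v_l$, held for times $\alpha_l\tau$. The resulting control $w^\lambda$ lies in $\mathcal U_N$, and its trajectory $x^\lambda$ depends continuously on $\lambda$.

Let $I=J_i$, let $|y-x(t_{i-1})|=O(\rho)$, and write $\bar f(v)=f(x(t_{i-1}),v,t_{i-1})$. For every control $\omega$ on $I$,
$$\Phi_i^\omega(y)=y+\int_I\bar f(\omega(t))\,dt+O(\rho^2).$$
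By (10), the integrals for $\omega=w$ and $\omega=u$ differ by $O(\rho^2)$. Hence
$$\Phi_i^{w^\lambda}(y)=\Phi_i^u(y)+{\sum}'\alpha_l\int_I[\bar f(v_l)-\bar f(u(t))]\,dt+O(\rho^2).$$
On the other intervals $J_i$ the same formula holds, by (10), with an empty sum.

Put $\delta_i=x^\lambda(t_i)-x(t_i)$. Induction on $i\le k_0$ gives $\delta_i=O(\rho)$ and
$$Y(t_i)\delta_i=Y(t_{i-1})\delta_{i-1}+{\sum}'\alpha_l\,\eta(I_l,v_l)+O(\rho^2).$$
In particular, $|x^\lambda(t)-x(t)|\le C\rho+r/2\le r$. Summing over $i$ and using (9), we find
$$x^\lambda(T)-x^1=\sum_j\lambda_j\pi_j+R(\lambda),\qquad|R(\lambda)|\le C'\rho^2,\tag{11}$$
where $R$ is continuous and $C'$ does not depend on $C_0$.

Take $C_0=nC'$. The map $\sum\lambda_jb_j\mapsto-R(\lambda)$ then sends the simplex into itself, and by Brouwer's theorem it has a fixed point. At this point (11) becomes
$$x^\lambda(T)-x^1=\sum_j\lambda_jy_j\in K.$$
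This contradicts $N$-optimality. Assertion (∗), and with it Theorem 1, is proved.

### 2°. Proof of Theorem 2

We first prove two algebraic lemmas. Let $w_1,\dots,w_\mu\in\mathbb R^D$ satisfy $|w_k|\le1$, and let the numbers $m_k\ge0$ satisfy $\sum m_k\le\mu$. For $a\in\mathbb R^\mu$ put
$$z_k=\sum_{j\le k}a_jw_j,\qquad E(a)=\sum_k\big(a_k^2+m_k|z_k|^2\big).$$
We call $a$ *balanced* if $z_\mu=0$.

**Lemma 1.** *Let $J$ be a skew-symmetric matrix with $\|J\|\le1$, let $\varepsilon>0$, and put $q(a)=2\sum_ka_k\langle z_{k-1},Jw_k\rangle$. Suppose that $q(a)<\varepsilon E(a)$ for all nonzero balanced $a$ supported in a given interval of indices. Then there are numbers $\varphi_l\ge0$, indexed by this interval, such that for all $j<k$ in it*
$$|\langle w_j,Jw_k\rangle|\le\varphi_j+\dots+\varphi_k,\qquad\sum_l\varphi_l\le19D(1+\varepsilon\mu).$$

*Proof.* Number the indices of the interval $1,\dots,s$. By compactness of the unit sphere, the form $\varepsilon E(a)-q(a)+\gamma|z_s|^2$ is positive definite on $\mathbb R^s$ for large $\gamma$.

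Complete the squares in this form in the order $a_s,\dots,a_1$. Writing $I$ for the unit matrix, start from $A_s=(\gamma+\varepsilon m_s)I$ and put
$$g_k=A_kw_k-Jw_k,\qquad d_k=\varepsilon+\langle w_k,g_k\rangle,$$
$$P_k=A_k-g_kg_k^{\mathsf T}/d_k,\qquad A_{k-1}=P_k+\varepsilon m_{k-1}I.$$
The identity used at the $k$-th stage is
$$\langle z_k,A_kz_k\rangle+\varepsilon a_k^2-2a_k\langle z_{k-1},Jw_k\rangle=d_k\Big(a_k+\frac{\langle g_k,z_{k-1}\rangle}{d_k}\Big)^2+\langle z_{k-1},P_kz_{k-1}\rangle.$$
Each $d_k$ is positive. Indeed, it is the value of the form when $a_1=\dots=a_{k-1}=0$, $a_k=1$, and the later variables are chosen to annul the squares already formed.

The matrices $A_k$ may be large, so we work with their graphs. For a symmetric matrix $A$ let
$$\Lambda(A)=\{(x,Ax):x\in\mathbb R^D\},\qquad R=(I+A^2)^{-1},\qquad\vartheta(A)=\operatorname{tr}\operatorname{arccot}A\in(0,\pi D).$$
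With $i=\sqrt{-1}$, the number $\vartheta(A)$ is an argument of $\det(A+iI)$, and $(A+iI)^{-1}=AR-iR$. For $\xi=(x,y)$ we have
$$\operatorname{dist}(\xi,\Lambda(A))=|R^{1/2}(Ax-y)|=|x-(A+iI)^{-1}(y+ix)|.$$
Along a path $A-tW$, with $W$ positive semidefinite, the derivative of $\vartheta$ is $\operatorname{tr}RW$. The derivative of $(A+iI)^{-1}$ is $(A+iI)^{-1}W(A+iI)^{-1}$. Its norm is at most $\operatorname{tr}RW$, as one sees by writing $W=W^{1/2}W^{1/2}$ and using Frobenius norms. Consequently, for $A'\le A$,
$$|\operatorname{dist}(\xi,\Lambda(A))-\operatorname{dist}(\xi,\Lambda(A'))|\le|\xi|\,\big(\vartheta(A')-\vartheta(A)\big).\tag{12}$$

Put
$$\alpha_k=\vartheta(P_k)-\vartheta(A_k),\qquad\beta_1=0,\qquad\beta_k=\vartheta(P_k)-\vartheta(A_{k-1})\quad(k\ge2).$$
Then $\alpha_k\ge0$ and $0\le\beta_k\le D\varepsilon m_{k-1}$. Also $\sum\alpha_k-\sum\beta_k=\vartheta(P_1)-\vartheta(A_s)<\pi D$. Therefore
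$$\sum\beta_k\le D\varepsilon\mu,\qquad\sum\alpha_k\le\pi D+D\varepsilon\mu.\tag{13}$$

Let $\xi_k=(w_k,Jw_k)$ and $\delta_k=\operatorname{dist}(\xi_k,\Lambda(A_k))\le\sqrt2$. Omitting the index $k$, we have $\delta^2=\langle g,Rg\rangle$ and $w-ARg=R(w+AJw)$. Hence
$$d\,\frac{\det(P+iI)}{\det(A+iI)}=d-g^{\mathsf T}(A+iI)^{-1}g=\varepsilon+\langle g,R(w+AJw)\rangle+i\delta^2.$$
This complex number has argument $\alpha$. Since $\|R^{1/2}\|\le1$ and $\|R^{1/2}A\|\le1$, its modulus is at most $\varepsilon+2\delta+\delta^2\le\varepsilon+4\delta$. Its imaginary part therefore satisfies $\delta^2\le\alpha(\varepsilon+4\delta)$, which implies
$$\delta_k\le5\alpha_k+\varepsilon.\tag{14}$$

The form $\sigma((x,y),(x',y'))=\langle x,y'\rangle-\langle y,x'\rangle$ has norm one and vanishes on $\Lambda(A_k)$. Moreover, $\sigma(\xi_j,\xi_k)=2\langle w_j,Jw_k\rangle$. Projecting both vectors onto $\Lambda(A_k)$ and then using (12), we obtain
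$$2|\langle w_j,Jw_k\rangle|\le\sqrt2\,\big[\operatorname{dist}(\xi_j,\Lambda(A_k))+\delta_k\big]\le\sqrt2(\delta_j+\delta_k)+2\sum_{l=j+1}^k(\alpha_l+\beta_l).$$
By (13) and (14), the numbers $\varphi_l=6\alpha_l+\beta_l+\varepsilon$ have the required properties. The lemma is proved.

**Lemma 2.** *Let $\mu=(d+1)(D+1)\nu$, where $d\ge1$ and $\nu\ge3$ are integers, and let $m_k\le1$ whenever $k$ is not divisible by $D+1$. Let $\Omega:\mathbb R^D\times\mathbb R^D\to\mathbb R^d$ be bilinear and skew-symmetric, with $|\Omega(w,w')|\le|w||w'|$. Put $Q(a)=\sum_ka_k\Omega(z_{k-1},w_k)$. Then there is a balanced $a$ such that*
$$\max_k|a_k|=1,\qquad\min_ka_k=-1,\qquad E(a)\le C,\qquad|Q(a)|\le C/\mu,$$
*where $C$ depends only on $d$ and $D$.*

*Proof.* Divide the indices into consecutive *groups* of $D+1$ indices, and divide the groups into $d+1$ consecutive *blocks* of $\nu$ groups. Both $Q$ and $E$ are additive on balanced vectors supported in disjoint intervals of indices.

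Fix a block and a unit vector $e\in\mathbb R^d$. We first find a balanced $a$, supported in the block, for which
$$\max|a_k|\ge1,\qquad E(a)\le C_2,\qquad\langle e,Q(a)\rangle\ge-C_2/\mu,\tag{15}$$
with $C_2$ depending only on $d$ and $D$.

Define $J$ by $\langle w,Jw'\rangle=\langle e,\Omega(w,w')\rangle$, so that $q=2\langle e,Q\rangle$. For each group of the block, take the maximum of $|\langle w_j,Jw_k\rangle|$ over its indices. Let $\theta$ be the least of these maxima, attained in the group $\Gamma$.

The $D+1$ vectors of $\Gamma$ are linearly dependent. Hence there is a balanced $a'$ supported in $\Gamma$ with $\max|a'_k|=1$. It satisfies $|q(a')|\le D(D+1)\theta$. Also $E(a')\le C$, because the partial sum vanishes at the last index of $\Gamma$ and $m_k\le1$ at its other indices.

Put $C_1=57D(D+1)(d+1)$. If $\theta\le2C_1/\mu$, then $a'$ satisfies (15).

Otherwise put $\varepsilon=\theta/(2C_1)$. On one side of $\Gamma$ the block contains an interval of at least $\nu/3$ groups, in each of which the maximum is at least $\theta$. If Lemma 1 applied to this interval, summation over its groups would give $\theta\nu/3\le19D(1+\varepsilon\mu)$. This means
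$$\theta\le C_1(1/\mu+\varepsilon)<\theta,$$
which is impossible. The interval therefore supports a balanced $a''\ne0$ with $q(a'')\ge\varepsilon E(a'')$. Normalize it by $E(a'')=2C_1D(D+1)$. Then $q(a'')\ge D(D+1)\theta$, so $q(a'+a'')\ge0$, and $a'+a''$ satisfies (15).

Now let $\mathcal A_b$ be the compact set of balanced vectors which are supported in the $b$-th block and satisfy the first two inequalities of (15). Since $e$ was arbitrary, the separation theorem shows that $\operatorname{conv}Q(\mathcal A_b)$ contains a point $y_b$ with $|y_b|\le C_2/\mu$.

We use Bárány's theorem [16]: if each of $d+1$ subsets of $\mathbb R^d$ contains the origin in its convex hull, then one point can be chosen from each subset so that the origin lies in the convex hull of the chosen points. Applied to the sets $Q(\mathcal A_b)-y_b$, it gives $a^b\in\mathcal A_b$ and $\lambda_b\ge0$ such that
$$\sum_b\lambda_b=1,\qquad\Big|\sum_b\lambda_bQ(a^b)\Big|\le C_2/\mu.$$
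The vector $a=\sum\sqrt{\lambda_b}\,a^b$ is balanced. It satisfies $E(a)\le C_2$, $|Q(a)|\le C_2/\mu$ and $\max|a_k|\ge(d+1)^{-1/2}$. Multiplying it by $\pm1/\max|a_k|$, with the appropriate sign, proves the lemma.

*Choice of the new lengths.* We turn to the theorem. For bounded $N$ it follows from the boundedness of $f$, so let $N$ be large. Adjoin the time as a coordinate and write the system as $\dot\xi=F(\xi,u)$, where $\xi=(t,x)\in\mathbb R^d$, $d=n+1$ and $F=(1,f)$. Let the control be given on $[s',s'']$. Put
$$D=d+d^2,\qquad\nu=\Big\lfloor\frac N{2(d+1)(D+1)}\Big\rfloor,\qquad\mu=(d+1)(D+1)\nu,\qquad h=\frac T{(d+1)\nu}.$$
Both $h$ and $1/\mu$ are $O(1/N)$.

Form $2(d+1)\nu$ disjoint groups of $D+1$ consecutive steps, and retain the shorter half of these groups. Each retained group has length at most $h$. Number the retained steps $1,\dots,\mu$ in order of time. Let $s_k$ be their initial moments and $\ell_k$ their lengths, and let $s_{\mu+1}=s_\mu+\ell_\mu$. The numbers $m_k=(s_{k+1}-s_k)/h$ satisfy the conditions of Lemma 2.

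Let $\dot X=F_\xi X$ along the trajectory, with $X(s')=I$, and put
$$v(s)=X^{-1}F,\qquad B(s)=X^{-1}F_\xi X.$$
Within a step, $F$ itself solves the equation in variations. Hence $v$ has a constant value $v_k$ on the $k$-th retained step. On that step $B(s)=B_k+O(h)$, where $B_k=B(s_k+0)$. Define
$$w_k=\frac{\ell_k}{C_3h}(v_k,B_k)\in\mathbb R^D,\qquad\Omega\big((v,B),(v',B')\big)=\tfrac12(B'v-Bv').$$
Here matrices carry the Frobenius norm, and $C_3$ is chosen so that $|w_k|\le1$.

Take $a$ from Lemma 2, and replace each $\ell_k$ by $(1+a_k)\ell_k$. The new lengths are nonnegative, and one of them is zero. The time component of every $v_k$ equals one, so $\sum a_k\ell_k=0$ and the total length is unchanged.

*Estimate of the displacement.* Let $a(s)$ equal $a_k$ on the $k$-th retained step and zero elsewhere. Up to a change of parameter, the new trajectory is the solution of
$$d\tilde\xi/ds=(1+a(s))\,F(\tilde\xi,u(s)),\qquad\tilde\xi(s')=\xi(s').$$
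Define $z(s)$ and $Z(s)$ by $\dot z=a_kv_k$ and $\dot Z=a_kB_k$ on the retained steps, $\dot z=\dot Z=0$ elsewhere, and $z(s')=Z(s')=0$. Then $(z,Z)=C_3hz_k$ at the end of the $k$-th retained step, and both functions vanish outside $[s_1,s_{\mu+1}]$. The bound $E(a)\le C$ gives
$$\int a^2\,ds\le Ch,\qquad\int(|z|^2+|Z|^2)\,ds\le Ch^3.$$
By the Cauchy–Schwarz inequality,
$$\int|a||z|\,ds\le Ch^2,\qquad\max|Z|^2\le2\int|Z||\dot Z|\,ds\le Ch^2.$$

Put $y=X^{-1}(\tilde\xi-\xi)$ and $\zeta=y-z$. Both are bounded by $C$. Taylor's formula gives
$$\dot\zeta=aBy+O(|y|^2),\tag{16}$$
so that $|\dot\zeta|\le C(|a||z|+|z|^2+|\zeta|)$. By Gronwall's inequality,
$$\max|\zeta|+\int|\dot\zeta|\,ds\le Ch^2.$$
It follows that $\int|y|^2ds\le Ch^3$ and $\int|a||y|\,ds\le Ch^2$. Integrating (16) and replacing $B(s)$ by $B_k$, we get
$$y(s'')=\zeta(s'')=\int\dot Zz\,ds+\int\dot Z\zeta\,ds+O(h^3).$$
The second integral equals $-\int Z\dot\zeta\,ds=O(h^3)$. The first equals
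$$\frac12\int(\dot Zz-Z\dot z)\,ds=\frac12\sum_{j<k}a_ja_k\ell_j\ell_k\,(B_kv_j-B_jv_k)=C_3^2h^2Q(a)=O(h^2/\mu).$$
Thus $|\tilde\xi(s'')-\xi(s'')|=O(N^{-3})$, and Theorem 2 is proved.

### 3°. Proof of Theorem 3

Both systems contain the equation $\dot x_1=u_1$, with $u_1=\pm1$ and $x_1(0)=0$. A step of length $\ell$ contributes at least $\ell^3/12$ to $\int_0^1x_1^2\,dt$, and the first step contributes $\frac12(2\ell)^3/12$. Give the first step the weight $1/2$ and every other step the weight $1$. By Jensen's inequality, a collection of steps of total length $l$ and total weight $W$ contributes at least $l^3/(12W^2)$. On $\mathcal U_j$ we therefore have
$$\int_0^1x_1^2\,dt\ge V_j=\frac1{12(j-1/2)^2}.$$
Equality holds for the *$j$-step zigzag*. In it $u_1$ alternates, beginning with $+1$; the first step has length $1/(2j-1)$, and the others are twice as long.

For $j\ge2$ we have
$$V_{j-1}-V_j\ge\frac1{6j^3},\qquad\frac{(1-1/(12j))^3}{12(j-1)^2}\ge\Big(1-\frac1{4j}\Big)\Big(1+\frac1j\Big)V_j\ge V_j+\frac1{24j^3}.\tag{17}$$
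All trajectories below lie in a fixed ball. To satisfy (A), we multiply the right members by a smooth cutoff function equal to one on a larger ball.

**1)** Take
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^2+2x_2u_2,\qquad U=\{(1,0),(-1,0),(1,1)\},$$
with $x^0=(0,-\delta,0)$ and $S=x_3(1)$. Writing $y=\int_0^1u_2\,dt$, we have
$$S=\int_0^1x_1^2\,dt+y^2-2\delta y.$$
For $\delta=0$ the least value of $S$ on $\mathcal U_j$ is $V_j$. The first inequality of (17) then proves the statement concerning Theorem 2.

Now let $\delta=\rho/24$. Since $\rho\le1/N$ for $N\ge2$, we have $2\delta\le1/(12N)$. Suppose first that $M<\infty$. Let $u$ be the $M$-step zigzag with $u_2=0$, so that $S=V_M$. Compare it with any control of $\mathcal U_N$.

If $y=0$ or $y\ge2\delta$, then $S\ge V_N\ge V_M$. If $0<y<2\delta$, some step is shorter than $1/(12N)$, and the remaining steps have total weight at most $N-1$. By (17),
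$$S\ge V_N+\frac1{24N^3}-\delta^2\ge V_M+\frac1{24}\sum_{j=N}^Mj^{-3}-\delta^2\ge V_M.$$
Hence $u$ is $N$-optimal. For $M=\infty$, the same inequalities hold with $M$ replaced by a sufficiently large finite $M'$, and we take the $M'$-step zigzag.

Condition (6) forces $p(1)=(0,0,-1)$, whence $p_2\equiv0$ and $p_3\equiv-1$. Replacing the value $(1,0)$ by $(1,1)$ increases $H$ by $2\delta$. The zigzag takes the value $(1,0)$ for a total time of at least $1/3$. Therefore
$$\int_0^1\Delta\,dt\ge\frac{2\delta}3=\frac\rho{36}.$$

**2)** Take
$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=u_3,\quad\dot x_4=x_1^2+u_2u_3,\qquad U=\{\pm1\}\times\{0,1\}^2,$$
with $x^0=0$ and $S=x_4(1)$. Let $G=\{x_2=x_3=\varepsilon\}$, where $\varepsilon=1/(24N^3)$.

The $(N-1)$-step zigzag, with $u_2=u_3=1$ on $[0,\varepsilon]$ and $u_2=u_3=0$ afterwards, lies in $\mathcal U_N$. It reaches $G$ and gives $S=V_{N-1}+\varepsilon$. By compactness there is an optimal control $u$ in $\mathcal U_N$.

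A control of $\mathcal U_N$ which reaches $G$ without a step on which $u_2=u_3=1$ must have two steps of length at most $\varepsilon$. Its remaining steps have total weight at most $N-2$. By (17) with $j=N-1$, it gives $S>V_{N-1}+\varepsilon$. Consequently $u$ has a step with $u_2=u_3=1$. Since $2\varepsilon<1$, it also has a step with $u_2=u_3=0$.

The components $p_2,p_3,p_4$ are constant, and (6) gives $p_1(1)=0$ and $p_4=-\lambda\le0$. Let $\gamma=\operatorname{ess\,sup}\Delta$. On the step with $u_2=u_3=0$ we obtain $p_2\le\gamma$ and $p_3\le\gamma$. On the step with $u_2=u_3=1$ we obtain $\lambda-p_2\le\gamma$ and $\lambda-p_3\le\gamma$. Hence $\lambda\le2\gamma$, $|p_2|\le\gamma$ and $|p_3|\le\gamma$. It follows that $1=|p(1)|^2\le6\gamma^2$, and Theorem 3 is proved.

## LITERATURE CITED

[1] L. I. Rozonoér, "L. S. Pontryagin's maximum principle in optimal system theory, II," Automation and Remote Control 20, 11 (1959), 1405–1421.

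[2] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, The Mathematical Theory of Optimal Processes, Interscience (New York, 1962).

[3] F. Clarke, Necessary Conditions in Dynamic Optimization, Mem. Amer. Math. Soc. 173, 816 (2005).

[4] H. J. Sussmann, "Generalized differentials, variational generators, and the maximum principle with state constraints," in Nonlinear and Optimal Control Theory, Lecture Notes in Math. 1932, Springer (2008).

[5] L. Bourdin and E. Trélat, "Optimal sampled-data control, and generalizations on time scales," Math. Control Relat. Fields 6 (2016); arXiv:1501.07361.

[6] L. Bourdin and G. Dhar, "Continuity/constancy of the Hamiltonian function in a Pontryagin maximum principle for optimal sampled-data control problems with free sampling times," Math. Control Signals Systems 31 (2019).

[7] L. Bourdin and E. Trélat, "Convergence in nonlinear optimal sampled-data control problems," arXiv:2302.02965 (2023).

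[8] B. S. Mordukhovich, "Approximate maximum principle for finite-difference control systems," USSR Comput. Math. Math. Phys. 28 (1988), 106–114.

[9] B. S. Mordukhovich and I. Shvartsman, "The approximate maximum principle in constrained optimal control," SIAM J. Control Optim. 43 (2004), 1037–1062.

[10] I. Ekeland, "On the variational principle," J. Math. Anal. Appl. 47 (1974), 324–353.

[11] S. Sager, H. G. Bock and M. Diehl, "The integer approximation error in mixed-integer optimal control," Math. Program. 133 (2012), 1–23.

[12] V. M. Veliov, "On the relationship between continuous- and discrete-time control systems," Cent. Eur. J. Oper. Res. 18 (2010).

[13] M. I. Krastanov and V. M. Veliov, "High-order approximations to nonholonomic affine control systems," in Large-Scale Scientific Computing (LSSC 2009), Springer (2010), 294–301.

[14] M. Stoll, "On the asymptotics of the growth of 2-step nilpotent groups," J. London Math. Soc. 58 (1998), 38–48.

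[15] A. A. Agrachev and R. V. Gamkrelidze, "Symplectic geometry for optimal control," in Nonlinear Controllability and Optimal Control, Dekker (New York, 1990), 263–277.

[16] I. Bárány, "A generalization of Carathéodory's theorem," Discrete Math. 40 (1982), 141–152.
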